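\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact Surrounding of Maneuvering Targets by Rotating Formations of Underactuated Surface Vessels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of unmanned surface vessels (USVs) without sway actuation is required to surround a freely maneuvering target. Three results are proved for the diagonal planar model with known parameters, sway inertia larger than surge inertia, and linear or linear-plus-quadratic sway damping. First, for each vessel there are arbitrarily slow smooth targets from which it cannot keep a fixed offset with bounded inputs, even with preview. Second, one common rotation removes this obstruction. Suppose that the first three derivatives of the target position are measured and have known bounds. Then a causal controller makes any fleet execute, up to that rotation and with exponentially vanishing error, any bounded relative motion of the same regularity that stays away from the target. Collision-free equal surrounding follows from all initial states with distinct positions. The inputs are bounded, though not by a preassigned bound, and linearly damped hulls must be able to go astern. Third, if the position references must be followable from every forward heading, hulls with a common linear damping rate $d$ have a sharp limit on the target speed. For $N\ge3$ vessels equally spaced on a circle of radius $\rho$, it is $\rho d\,(\pi/N)/\sin(\pi/N)$, however strong the actuators are.
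\end{abstract}

\begin{IEEEkeywords}
Unmanned surface vessels, surrounding control, underactuated systems, singular output tracking, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

Unmanned surface vessels (USVs) are used for escort, patrol and interception, where their motion is dictated by another craft. Most have no sway actuator, and tracking results for a single vessel reflect this. Exact convergence is available when the reference is generated by a copy of the vessel \cite{jiang,lpn}. For a general curve, one accepts a small residual error \cite{ah} or controls a point ahead of the hull \cite{hand}. Other designs restrict the curvature of the path \cite{belleter} or bound the reference speed from below \cite{li}. Recently, Pettersen and Krsti\'c reduced the vessel to a unicycle at a velocity-dependent point \cite{pk}. They obtained exact docking, also at an offset point, to a leader whose speed stays above a positive bound \cite{kp}.

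For multi-agent systems, surrounding and fencing protocols were developed for integrators in \cite{crc,chen,franchi,hu}, and circular formations of unicycles about a moving target in \cite{yl}. These agents do not slip sideways. The recent formation design \cite{lephan} covers surface vessels by regulating points ahead of the hulls.

Liu \emph{et al.} \cite{liu} joined the two subjects in a two-level controller and tested it on a lake. An upper level protocol commands a velocity $u^r$. A lower level accepts the current sway velocity $v$ and commands the surge velocity $\sqrt{|u^r|^2-v^2}$. Their analysis treats a fixed target and assumes that $|v|<|u^r|$ persists. It leaves collision avoidance and disturbance rejection open. The question behind their work therefore remains: which collective behaviors can slipping vessels achieve exactly around a maneuvering target, and when does a kinematic upper level suffice?

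This paper gives the following answers for the model of Section~II, with bounded inputs whose bound is not prescribed.
\begin{itemize}
\item A formation with fixed bearings cannot be held around all targets, however small their speed and acceleration (Theorem~\ref{th:no}).
\item Modulo one common rotation, a fleet of possibly different hulls can execute every bounded relative motion that stays away from the target. The target and the relative motion need three bounded derivatives, available in real time. The target may stop, reverse or move fast. Collision-free equal surrounding is a special case (Theorems~\ref{th:gen} and~\ref{th:main}).
\item For references that can be followed from every forward heading, and a common linear damping rate $d$, a noncollinear rigid formation has the sharp target-speed limit $2\pi d/L$. Here $L$ is the perimeter of the convex hull of the formation after inversion about the target (Theorem~\ref{th:limit}).
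\end{itemize}
Below that limit, or at any speed if all hulls have quadratic damping, equal surrounding is achieved in forward motion after a short start-up. With acceleration measurements, it is then exact under unknown bounded disturbances of bounded rate.

Giving up one coordinate to control the others is a known idea; see the spinning multicopters of \cite{md}. It is also classical that tracking through a singularity imposes compatibility conditions on the reference \cite{hd}. The new mechanism is that $N$ vessels meet their $N$ compatibility conditions with a single spare degree of freedom, by passing through the singularity in turn.

\section{Modeling}

Identify the plane with $\mathbb C$ and write $\J$ for the imaginary unit. Vessel $i\in\{1,\dots,N\}$, $N\ge3$, has position $x_i$, heading $\psi_i$, surge velocity $w_i$, sway velocity $v_i$ and yaw rate $r_i$. They obey
\begin{equation}\label{model}
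\begin{aligned}
\dot x_i&=e^{\J\psi_i}(w_i+\J v_i),\qquad \dot\psi_i=r_i,\\
\dot w_i&=\tau_{i,1}+\varpi_{i,1},\qquad \dot r_i=\tau_{i,2}+\varpi_{i,2},\\
\dot v_i&=-D_i(v_i)-c_iw_ir_i+\varpi_{i,3},
\end{aligned}
\end{equation}
where
\[
D_i(v)=(d_i+\delta_i|v|)v,\quad d_i>0,\quad \delta_i\ge0,\quad 0<c_i<1 .
\]
The parameters are known, and $c_i$ is the ratio of surge inertia to sway inertia. The known terms of the surge and yaw equations have been absorbed into the inputs $\tau_{i,1},\tau_{i,2}$. The model of \cite{liu} is the case $d_i=-k_6$, $c_i=-k_7$, $\delta_i=0$. The index $i$ is dropped when one vessel is considered.

The disturbances $\varpi_{i,k}$ and the number $\bar\varpi$ are zero unless the \emph{disturbed model} is named. In that model they are unknown $C^1$ functions of time with $|\varpi_{i,k}|,|\dot\varpi_{i,k}|\le\bar\varpi$, the bound $\bar\varpi$ is known, and each vessel measures $\ddot x_i$.

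A motion is \emph{admissible} if it exists for all $t\ge0$ and its velocities and inputs are bounded. Let $\mathcal B$ be the class of $C^3$ curves on $[0,\infty)$ whose first three derivatives are bounded. The target position is a curve $x_o\in\mathcal B$.

Where the speed is nonzero, write $\dot x=Ue^{\J\chi}$ with $U>0$, and let $\beta=\chi-\psi$ be the drift angle. Then $w=U\cos\beta$, $v=U\sin\beta$ and $r=\dot\chi-\dot\beta$. With
\[
b=\frac{c}{1-c},\qquad p=\frac1{1-c},
\]
the sway equation is equivalent to
\begin{equation}\label{drift}
(\dot\beta+b\dot\chi)\cos\beta
=-\frac pU\big(\dot U\sin\beta+D(U\sin\beta)-\varpi_3\big).
\end{equation}
Following a given curve thus amounts to solving (\ref{drift}) along it. The equation is singular when $\cos\beta=0$, that is, when the hull moves broadside.

\section{Problem Formulation and Controller Framework}

The simplest way to surround a target would be to give each vessel a constant offset from it. This is impossible in general.

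\begin{theorem}\label{th:no}
For every vessel (\ref{model}) and every $\varepsilon>0$ there is a smooth target with the following properties. Its velocity is periodic and nowhere zero, its first three derivatives are bounded by $\varepsilon$, and $x-x_o$ does not converge along any admissible motion.
\end{theorem}

\begin{IEEEproof}
The target turns, straightens and brakes. Put $\bar d=d+\delta$. Choose $y_0\in(0,1)$ and $\kappa>0$ such that
\[
b\sqrt{1-y^2}-p\hat d y\ge\kappa,\qquad y\in[-1,y_0],\ \hat d\in[d,\bar d].
\]
Let $T=2/\kappa$, and choose $s>0$ with $s^p<y_0e^{-2p\bar d}$. Take a smooth periodic velocity $\dot x_o=Ue^{\J\chi}$, with $0<U\le U_0\le1$, such that
\begin{itemize}
\item $U=U_0$ and $\dot\chi=1$ on $[0,T]$;
\item $U=U_0$ and $\dot\chi\ge0$ on $[T,T+1]$;
\item $\dot\chi=0$ on $[T+1,T+2]$, and $U(T+2)=sU_0$.
\end{itemize}
Multiplying this velocity by a small constant preserves these properties and gives the bound $\varepsilon$.

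Suppose that $x-x_o$ converges along an admissible motion. Barbalat's lemma gives $\dot x-\dot x_o\to0$. Shift the motion by multiples of the period, reduce $\psi$ modulo $2\pi$, and apply the Arzel\`a--Ascoli theorem to $(\psi,r,w,v)$. The limit satisfies $\dot\psi=r$, the sway equation and $e^{\J\psi}(w+\J v)=\dot x_o$. Hence (\ref{drift}) has a $C^1$ solution on $[0,T+2]$.

On $[0,T+1]$ one has $\dot U=0$, so (\ref{drift}) excludes $\cos\beta=0$. The equation is invariant under $\beta\mapsto\beta+\pi$, so assume $\cos\beta>0$ there. The function $y=-\sin\beta$ satisfies
\[
\dot y=b\dot\chi\cos\beta-p(\dot U/U+\hat d)y,\quad \hat d=d+\delta|v|\in[d,\bar d].
\]
On $[0,T]$, $\dot y\ge\kappa$ whenever $y\le y_0$. Thus $y(T)\ge y_0$. On $[T,T+2]$ the first term is nonnegative, so $\frac{d}{dt}(U^py)\ge-p\hat d\,U^py$. It follows that $y(T+2)\ge y_0e^{-2p\bar d}s^{-p}>1$, a contradiction.
\end{IEEEproof}

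\begin{remark}
Liz\'arraga's obstruction \cite{liz} concerns feedback laws that are to stabilize all feasible trajectories. Theorem~\ref{th:no} concerns feasibility itself, so it also applies to controllers that know the future of the target.
\end{remark}

Surrounding is a property of distances and convex hulls, and it does not fix the orientation of the formation. This suggests the following objective.

\begin{definition}\label{def:shape}
A \emph{shape} is a tuple $q=(q_1,\dots,q_N)$ of bounded curves in $\mathcal B$ with $|q_i(t)|\ge\rho_->0$. Curves $x_1,\dots,x_N$ \emph{realize} $q$ if, for some real function $\theta$,
\[
x_i(t)-x_o(t)-e^{\J\theta(t)}q_i(t)\to0,\qquad i=1,\dots,N.
\]
They \emph{equally surround} the target at radius $\rho$ if, after relabeling, they realize the constant shape $q_i^*=\rho e^{2\pi\J i/N}$.
\end{definition}

Equal surrounding gives all the limits required in \cite[Definition~2]{liu}, now for a moving target. The design has two steps.
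\begin{itemize}
\item[(i)] \emph{Upper level.} Generate references that realize the shape and are compatible with (\ref{drift}).
\item[(ii)] \emph{Lower level.} Drive each vessel to its reference, keeping the position error small from the initial time on.
\end{itemize}
A controller is \emph{causal} if it uses only present and past values of the vessel measurements, of $x_o$ and $q$, and of their first three derivatives. Its constants may depend on the initial state and on known bounds for $q$ and for these derivatives.

Step (i) is treated in two ways.

\medskip
\textbf{Approach 1:} The upper level may plan headings as well as positions.

\medskip
\textbf{Approach 2:} The upper level is kinematic, as in \cite{liu}. It does not know how a hull divides the commanded velocity between surge and sway, so the reference should work for every division with $w>0$.

\begin{definition}
A $C^2$ curve $x^r$ with bounded velocity and acceleration is \emph{heading-free} if the following holds for every $t_0$ with $\dot x^r(t_0)\ne0$ and every $\beta_0\in(-\pi/2,\pi/2)$. There is a $C^1$ heading $\psi$ on $[t_0,\infty)$, with drift angle $\beta_0$ at $t_0$, for which $w+\J v=e^{-\J\psi}\dot x^r$ and $r=\dot\psi$ satisfy the undisturbed sway equation.
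\end{definition}

This property restricts braking, and places no bound on curvature.

\begin{lemma}\label{lem:brake}
(a) A heading-free curve satisfies $\dot U+D(U)\ge0$ wherever $U>0$.

(b) Suppose that, for some $a>0$, a $C^2$ curve satisfies
\begin{equation}\label{margin}
a\le U\le1/a,\quad|\ddot x|\le1/a,\quad\dot U+D(U)\ge\bar\varpi+a
\end{equation}
on an interval beginning at $t_0$. Then, also in the disturbed model, every solution of (\ref{drift}) with $\cos\beta(t_0)>0$ extends over the interval. Moreover, $\cos\beta$ stays above a positive constant determined by $a$, $\beta(t_0)$ and the hull. In particular, a curve satisfying (\ref{margin}) on $[0,\infty)$ is heading-free.
\end{lemma}

\begin{IEEEproof}
For $z=\sin\beta$, equation (\ref{drift}) gives
\[
\dot z=-\frac pU\Big[\sgn(z)\big(\dot U+D(U)\big)-\varpi_3\Big]+o(1)
\]
as $|z|\to1$, uniformly when $U$, $1/U$ and $|\ddot x|$ are bounded. Under (\ref{margin}), $|z|$ therefore decreases whenever it is close to $1$. This proves (b).

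If $\dot U+D(U)<0$ at $t_0$, there is $\kappa\in(0,1)$ such that $\dot z\ge\kappa$ for $t\in[t_0,t_0+\kappa]$ and $z\ge1-\kappa$. A solution with $1-\kappa^2<z(t_0)<1$ would have $z(t_0+\kappa)>1$. This proves (a).
\end{IEEEproof}

The same comparison between braking and sway damping decides whether a parking vessel arrives along its heading in \cite[Remark~4]{pk}.

\section{Collective Control Design}

A shape leading from the initial positions to a given formation $q^*\in(\mathbb C\setminus\{0\})^N$ is supplied by a standard protocol (compare \cite{franchi,liu}). Put
\begin{equation}\label{shape}
\begin{gathered}
q_i=q_i^*\varrho_ie^{\J\alpha_i},\qquad q_i(0)=x_i(0)-x_o(0)\ne0,\\
\dot\varrho_i=d_i(1-\varrho_i),\qquad
\dot\alpha_i=\alpha_{i-1}-2\alpha_i+\alpha_{i+1},
\end{gathered}
\end{equation}
with $\varrho_i(0)>0$ and indices modulo $N$. The controller states $\varrho_i$ and $\alpha_i$ converge exponentially to $1$ and to a common value $\bar\alpha$, respectively.

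For equal surrounding, label the vessels by their initial bearings $0\le\vartheta_1\le\dots\le\vartheta_N<2\pi$, and take $\alpha_i(0)=\vartheta_i-2\pi i/N$. The angular gaps $\alpha_{i+1}-\alpha_i+2\pi/N$ are initially nonnegative, sum to $2\pi$, and obey the heat equation on a cycle. They are therefore positive for $t>0$ and tend to $2\pi/N$. If the initial positions are distinct, continuity gives
\begin{equation}\label{sep}
\inf_{t\ge0}\ \min_{i\ne k}|q_i(t)-q_k(t)|>0 .
\end{equation}

Now let $q$ be any shape, and consider
\begin{equation}\label{ref}
x_i^r=x_o+e^{\J\theta}q_i,\qquad \dot\theta=\Omega,\qquad\dot\Omega=\Omega^2m .
\end{equation}
Its velocity is $u_i=\dot x_o+e^{\J\theta}(\dot q_i+\J\Omega q_i)=U_ie^{\J\chi_i}$. Differentiation gives $\dot u_i/u_i+d_i=\Omega(\J+g_im+f_i)$, where
\[
g_i=\frac{\J\Omega e^{\J\theta}q_i}{u_i},\quad
f_i=\frac{d_i}\Omega+\frac{\ddot x_o-\J\Omega\dot x_o+e^{\J\theta}(\ddot q_i+\J\Omega\dot q_i)}{\Omega u_i}.
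\]
With $m_i=-\re f_i/\re g_i$, the real and imaginary parts are
\begin{equation}\label{key}
\begin{aligned}
\dot U_i/U_i+d_i&=\Omega\,(m-m_i)\re g_i,\\
\dot\chi_i&=\Omega\big(1+\im(g_im+f_i)\big).
\end{aligned}
\end{equation}
Let $M_1$ bound all $|\dot x_o|+|\dot q_i|$, let $M_2$ bound all $|\ddot x_o|+|\ddot q_i|$, and set
\[
\Omega_*=\max_id_i+M_1/\rho_-+\sqrt{M_2/\rho_-}.
\]
For $|\Omega|\ge4\Omega_*$ one has $U_i\ge|\Omega q_i|/2$, $\re g_i\ge1/2$, and
\begin{equation}\label{small}
|g_i-1|+|f_i|+|m_i|\le K\Omega_*/|\Omega|
\end{equation}
with an absolute constant $K$. Expanding $\Omega m_i$ also gives
\begin{equation}\label{expand}
\frac{\dot U_i/U_i+d_i}{\re g_i}
=\frac{\dot\Omega}\Omega+d_i+\re\frac{\dot q_i-e^{-\J\theta}\dot x_o}{q_i}+O\Big(\frac1{|\Omega|}\Big).
\end{equation}
The constant in the remainder depends only on $\Omega_*$.

\subsection{Realization of Every Shape at Every Target Speed}

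This subsection follows Approach~1. Let $\mathcal L=\{i:\delta_i=0\}$ be the set of linearly damped hulls. A prime denotes $d/d\theta$. For $i\in\mathcal L$, write $\beta_i=\pi/2-\varphi_i$. By (\ref{key}), equation (\ref{drift}) becomes
\begin{multline}\label{phase}
\big[\varphi_i'-b_i-b_i\im(g_im+f_i)\big]\sin\varphi_i\\
=p_i(m-m_i)\re g_i\,\cos\varphi_i .
\end{multline}
At a high rotation rate, $\varphi_i$ advances at a rate close to $b_i$. It can cross $\pi\mathbb Z$ only if $m=m_i$ at that instant. There is only one signal $m$, so the crossings of different vessels must be kept apart forever. The following lemma provides a timetable. Let $\|\phi\|$ denote the distance from $\phi$ to $\pi\mathbb Z$.

\begin{lemma}\label{lem:table}
Let $\kappa_0=\pi/(4N^2\max_ib_i)$ and $0<\epsilon^2<\min_ib_i/2$. There are positive integers $Q,n_i$ and phases $\phi_i(\theta)=n_i\theta/Q+\phi_i^0$, $i\in\mathcal L$, such that
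\[
|b_i-n_i/Q|\le\epsilon^2/Q,\qquad
\max\{\|\phi_i\|,\|\phi_k\|\}\ge\kappa_0/Q
\]
for all $\theta$ and all $i\ne k$.
\end{lemma}

\begin{IEEEproof}
Dirichlet's simultaneous approximation theorem gives integers $Q\ge1$ and $n_i$ with $|Qb_i-n_i|\le\epsilon^2$. Then $n_i/Q\in[b_i/2,2b_i]$.

Choose the $\phi_i^0$ independently and uniformly in $[0,\pi]$. Each $n_k\phi_i^0-n_i\phi_k^0$ is uniform modulo $\pi$, so it lies within $\pi/N^2$ of $\pi\mathbb Z$ with probability $2/N^2$. There are fewer than $N^2/2$ pairs, so some choice avoids all these events. For that choice,
\[
n_k\|\phi_i\|+n_i\|\phi_k\|\ge\|n_k\phi_i^0-n_i\phi_k^0\|\ge\pi/N^2 .
\]
The claim follows from $n_i+n_k\le4Q\max_lb_l$.
\end{IEEEproof}

Put $\eta=\epsilon/Q$, with $Q=1$ if $\mathcal L$ is empty. Fix a smooth function $\Lambda:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
\[
\lambda_i=\Lambda\Big(\frac{\|\phi_i\|}\eta\Big),\qquad
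\lambda_0=\prod_{i\in\mathcal L}\Big[1-\Lambda\Big(\frac{8N\|\phi_i\|}\pi\Big)\Big].
\]
The set $W_i=\{\theta:\|\phi_i\|\le2\eta\}$ is the \emph{window} of vessel $i$. For $2\epsilon<\min\{\kappa_0,\pi/(8N)\}$, these functions are smooth, the windows are pairwise disjoint, and $\lambda_0$ vanishes on all of them.

Write $\Omega=\Omega_0e^\ell$ and $\varphi_i=\phi_i+\gamma_i$. The protocol starts from $\theta=\ell=\gamma_i=0$ and is given by
\begin{align}
\ell'=m&=\sum_{k\in\mathcal L}\lambda_k\Big(m_k-\frac{\gamma_k}\eta\tan\varphi_k\Big)-\lambda_0\ell,\label{law1}\\
\gamma_i'&=b_i-\frac{n_i}Q+b_i\im(g_im+f_i)\nonumber\\
&\quad+p_i\re g_i\Big(E_i\cot\varphi_i-\frac{\lambda_i\gamma_i}\eta\Big),\quad i\in\mathcal L,\label{law2}
\end{align}
where
\[
E_i=(\lambda_i-1)m_i-\lambda_0\ell
+\sum_{k\in\mathcal L\setminus\{i\}}\lambda_k\Big(m_k-\frac{\gamma_k}\eta\tan\varphi_k\Big).
\]
A product with $\lambda_k$ is read as zero outside $W_k$. Note that $E_i=0$ wherever $\|\phi_i\|\le\eta$, and there $E_i\cot\varphi_i$ is read as zero.

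\begin{theorem}\label{th:gen}
There are $\epsilon>0$ and $C>0$, depending only on $N$, the $c_i$ and the $\delta_i\rho_-$, such that the following holds for every $x_o\in\mathcal B$, every shape $q$ and every $\Omega_0\ge C\Omega_*$. The protocol (\ref{ref}), (\ref{law1}), (\ref{law2}) has a solution for all $t\ge0$, with $\Omega_0/2\le\Omega\le2\Omega_0$ and $x_i^r\in\mathcal B$. Moreover:

(a) For $i\in\mathcal L$, the position $x_i^r$ and the heading $\psi_i^r=\chi_i-\pi/2+\varphi_i$ define an admissible motion with continuous inputs, and
\begin{equation}\label{turn}
\psi_i^r(t_2)-\psi_i^r(t_1)\ge\tfrac14\Omega_0(t_2-t_1)-1,\qquad t_2\ge t_1.
\end{equation}

(b) For $i\notin\mathcal L$, one has $U_i\ge\rho_-\Omega_0/4$ and $\dot U_i+D_i(U_i)\ge\delta_i\rho_-^2\Omega_0^2/32$.
\end{theorem}

\begin{IEEEproof}
Take $C=1/(\epsilon\eta^2)$, with $\epsilon$ small and fixed below. The letter $K$ denotes constants depending only on $N$ and the $c_i$. In particular, they do not depend on $\epsilon$ or $Q$.

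\emph{Step 1: the protocol is nonsingular.} Consider the region
\begin{equation}\label{region}
|\ell|\le\ln2,\qquad|\gamma_i|\le\eta/2,\quad i\in\mathcal L .
\end{equation}
There (\ref{small}) gives $|g_i-1|+|f_i|+|m_i|\le K\epsilon\eta^2$. Also,
\begin{equation}\label{trig}
\begin{aligned}
|\tan\varphi_i|&\le3\eta&&\text{on }W_i,\\
|\cot\varphi_i|&\le2/\|\phi_i\|&&\text{where }\|\phi_i\|\ge\eta .
\end{aligned}
\end{equation}
The right sides of (\ref{law1}) and (\ref{law2}) involve at most two derivatives of $x_o$ and $q$. On (\ref{region}) they are therefore bounded $C^1$ functions of $(t,\theta,\ell,\gamma)$ with bounded partial derivatives. Since
\[
m-m_i=E_i-\eta^{-1}\lambda_i\gamma_i\tan\varphi_i,
\]
multiplying (\ref{law2}) by $\sin\varphi_i$ gives (\ref{phase}), including at the zeros of $\sin\varphi_i$.

\emph{Step 2: the solution stays in the region.} The period of $\|\phi_i\|$ lies in $[\pi/(2b_i),2\pi/b_i]$. Hence $W_i$ has measure at most $K\eta$ in each unit interval. On a fraction $2\eta/\pi$ of each period, $\lambda_i=1$. The $i$th factor of $\lambda_0$ differs from $1$ on a fraction at most $1/(2N)$. Thus
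\[
\int_{\theta_1}^{\theta_2}\!\lambda_0\ge\frac{\theta_2-\theta_1}2-K,\qquad
\int_{\theta_1}^{\theta_2}\!\frac{\lambda_i}\eta\ge\frac{2(\theta_2-\theta_1)}\pi-K .
\]
Variation of constants now gives the following estimate. Let $y'=-\omega y+\Delta$ and $y(0)=0$, with $\omega=\lambda_0$ or $\omega=p_i\re g_i\,\lambda_i/\eta$. If the integral of $|\Delta|$ over every interval of length at most one is at most $I$, then $|y|\le KI$.

Apply this for as long as (\ref{region}) holds. The sum in (\ref{law1}) is at most $K\eta$ in modulus and vanishes outside the windows. Hence
\begin{equation}\label{ell}
|\ell|\le K\eta^2,\qquad|m|\le K\eta .
\end{equation}
Next consider the forcing terms in (\ref{law2}). By Lemma~\ref{lem:table}, (\ref{trig}), (\ref{ell}) and $\eta\le\epsilon$, each of
\begin{gather*}
b_i-n_i/Q,\qquad\im(g_im+f_i),\\
(\lambda_i-1)m_i\cot\varphi_i,\qquad\lambda_0\ell\cot\varphi_i
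\end{gather*}
is at most $K\epsilon\eta$ in modulus. For the last one, note that $\|\phi_i\|\ge\pi/(8N)$ where $\lambda_0\ne0$.

The remaining terms are supported on the windows $W_k$, $k\ne i$. On such a window Lemma~\ref{lem:table} gives $\|\phi_i\|\ge\kappa_0\eta/\epsilon$, so
\[
\Big|\lambda_k\Big(m_k-\frac{\gamma_k}\eta\tan\varphi_k\Big)\cot\varphi_i\Big|
\le K\eta\,\frac{2\epsilon}{\kappa_0\eta}\le K\epsilon .
\]
Their integrals over a unit interval are therefore also at most $K\epsilon\eta$. It follows that $|\gamma_i|\le K\epsilon\eta$. For small $\epsilon$, this and (\ref{ell}) keep the solution away from the boundary of (\ref{region}). It thus exists and stays in (\ref{region}) for all time.

\emph{Step 3: conclusions.} By Step~1, $m$ and $\gamma_i'$ have bounded continuous time derivatives. Hence $x_i^r\in\mathcal B$, and $\psi_i^r$ has bounded continuous first and second derivatives. As (\ref{phase}) holds, the motion in (a) is admissible. Inequality (\ref{turn}) holds because $\dot\chi_i\ge\Omega_0/4$ by (\ref{key}), $\phi_i$ increases, and $|\gamma_i|\le1/2$.

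For $i\notin\mathcal L$, (\ref{key}) and (\ref{ell}) give
\begin{align*}
\dot U_i+D_i(U_i)&=U_i\big[\Omega(m-m_i)\re g_i+\delta_iU_i\big]\\
&\ge U_i\Omega\,(\delta_i\rho_-/2-K\epsilon).
\end{align*}
Requiring also $K\epsilon\le\delta_i\rho_-/4$ for these $i$ proves (b).
\end{IEEEproof}

\begin{remark}
In the window $W_k$, the signal $m$ depends only on $\theta$, $\ell$, the target and the data of vessel $k$. Outside the windows it equals $-\lambda_0\ell$. Each vessel can evaluate (\ref{law2}) from $m$ and its own data. It therefore suffices that the vessels take turns in broadcasting one scalar and its derivative. If $\mathcal L$ is empty, then $m\equiv0$ and no broadcast is needed.
\end{remark}

\subsection{The Speed Limit of Heading-Free Surrounding}

This subsection follows Approach~2, for hulls with $\delta_i=0$ and $d_i=d$. The $c_i$ may differ. Let $q^*\in(\mathbb C\setminus\{0\})^N$ be a formation whose points are not collinear. Let $L$ be the perimeter of the convex hull of $1/q_1^*,\dots,1/q_N^*$, a segment being counted twice, and define
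\[
V^*=2\pi d/L .
\]
For equal surrounding, $L=2N\sin(\pi/N)/\rho$, so
\begin{equation}\label{vstar}
V^*=\rho d\,\frac{\pi/N}{\sin(\pi/N)} .
\end{equation}
The perimeter enters through the function
\[
h(\phi,u)=\max_k\re\big(ue^{-\J\phi}/q_k^*\big).
\]
By Cauchy's perimeter formula, its mean over $\phi\in[0,2\pi]$ is $|u|L/(2\pi)$.

Suppose that $|\dot x_o|\le V<V^*$, and put $4\mu=d-VL/(2\pi)>0$. Filter the target velocity by
\[
\dot{\hat u}=k_f(\dot x_o-\hat u),\qquad\hat u(0)=\dot x_o(0).
\]
Then $\hat u\in\mathcal B$, $|\hat u|\le V$ and $|\hat u-\dot x_o|\le\sup|\ddot x_o|/k_f$. Take $k_f$ so large that $|h(\phi,\hat u)-h(\phi,\dot x_o)|\le\mu$. Let $\tilde h$ be smooth, $2\pi$-periodic in $\phi$, and within $\mu$ of $h$ for $|u|\le V$. Let $G(\phi,u)$ be the periodic function of zero mean for which $G_{\phi\phi}$ equals $\tilde h$ minus its mean over $\phi$. Then
\begin{equation}\label{G}
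d+G_{\phi\phi}(\phi,\hat u)-h(\phi,\dot x_o)\ge\mu .
\end{equation}
With $q$ given by (\ref{shape}), the protocol is
\begin{equation}\label{kin}
\begin{aligned}
x_i^r&=x_o+e^{\J\theta_i}q_i,\\
\theta_i&=\Omega_0t+\big(G_i(t)-e^{-t}G_i(0)\big)/\Omega_0,\\
G_i&=G(\Omega_0t+\alpha_i,\hat u)/\varrho_i .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:limit}
Let $\delta_i=0$ and $d_i=d$ for all $i$, and let $q^*$ be as above.

(a) Let $V<V^*$, $x_o\in\mathcal B$ and $|\dot x_o|\le V$. For any $\bar\varpi\ge0$ and all large $\Omega_0$, the references (\ref{kin}) belong to $\mathcal B$ and satisfy (\ref{margin}) for some $a>0$. In particular, they are heading-free. They start at the vessel positions and realize $q^*$ with exponentially vanishing error.

(b) Let $V>V^*$. There is a smooth target $x_o\in\mathcal B$, moving along a straight line with $|\dot x_o|\le V$, for which no heading-free references realize $q^*$. This includes references computed with knowledge of the future.
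\end{theorem}

\begin{IEEEproof}
(a) As $\Omega_0\to\infty$, uniformly in $t$,
\begin{gather*}
\theta_i=\Omega_0t+O(1/\Omega_0),\qquad\dot\theta_i=\Omega_0+O(1),\\
\ddot\theta_i=\Omega_0G_{\phi\phi}(\Omega_0t+\alpha_i,\hat u)/\varrho_i+O(1).
\end{gather*}
By (\ref{shape}), $d+\re(\dot q_i/q_i)=d/\varrho_i$. By the definition of $h$,
\[
\re(e^{-\J\theta_i}\dot x_o/q_i)\le h(\Omega_0t+\alpha_i,\dot x_o)/\varrho_i+O(1/\Omega_0).
\]
Apply (\ref{expand}) with $\theta_i$ in place of $\theta$. By (\ref{G}), its right side is at least $\mu/\varrho_i-O(1/\Omega_0)$. Hence both $U_i$ and $\dot U_i+dU_i$ exceed a fixed positive multiple of $\Omega_0$. For each fixed $\Omega_0$, formula (\ref{kin}) gives $x_i^r\in\mathcal B$. This proves (\ref{margin}) for large $\Omega_0$.

Finally, $\theta_i(0)=0$, and $\theta_i$ differs from the common function $\Omega_0t+G(\Omega_0t+\bar\alpha,\hat u)/\Omega_0$ by an exponentially vanishing term. Since $q_i\to e^{\J\bar\alpha}q_i^*$ exponentially, (a) follows.

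(b) For each $n\ge1$, choose a smooth function $s_n:\mathbb R\to[0,V]$ that equals $V$ outside $(0,1)$ and takes both values $0$ and $V$ on each interval $[(k-1)/n,k/n]$, $k=1,\dots,n$. Call $\theta$ an \emph{$n$-solution} if $\Omega=\dot\theta$ is bounded and Lipschitz on $[0,\infty)$ and all the functions
\[
e^{dt}U_i,\qquad U_i=|s_n+\J\Omega e^{\J\theta}q_i^*|,
\]
are nondecreasing there.

\emph{Step 1: there is $R$, independent of $n$, such that every $n$-solution has $|\Omega(1)|\le R$.} For $t\ge1$ the target velocity is the constant $V$. Apply (\ref{expand}) to every vessel. For almost all such $t$ with $|\Omega|\ge R_0$,
\[
\dot\Omega/\Omega\ge h(\theta,V)-d-K/|\Omega|,
\]
where $R_0$ and $K$ depend only on $d$, $V$ and $q^*$. The mean of $h(\cdot,V)$ is $\bar h=VL/(2\pi)>d$. Let $H$ be a periodic primitive of $h(\cdot,V)-\bar h$. After $R_0$ is enlarged,
\[
\frac d{dt}\big(|\Omega|-\sgn(\Omega)H(\theta)\big)\ge(\bar h-d)|\Omega|-K\ge1
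\]
almost everywhere on the set where $t\ge1$ and $|\Omega|\ge R_0$. Put $R=R_0+2\max|H|$. If $|\Omega(1)|>R$, then $|\Omega(t)|>R_0+t-1$ for all $t\ge1$, contrary to boundedness.

\emph{Step 2: for some $n$ there is no $n$-solution.} Suppose that one exists for every $n$. On $[0,1]$ one has $U_i\le e^dU_i(1)$. By Step~1, $U_i$ and hence $\Omega$ are bounded there, uniformly in $n$. The nondecreasing function $\sum_ie^{dt}U_i$ grows by $O(1/n)$ on one of the $n$ subintervals, say $I_n$. So every $U_i$ oscillates by $O(1/n)$ on $I_n$.

At a zero of $s_n$ in $I_n$, one has $U_i=\omega_n|q_i^*|$, where $\omega_n$ is the value of $|\Omega|$ at that time. Pass to a subsequence with $\omega_n\to\omega$.

Fix any $s\in(0,V]$, and choose $t_n\in I_n$ with $s_n(t_n)=s$. Along a further subsequence, $\Omega(t_n)\to\Omega^\circ$ and $-\J se^{-\J\theta(t_n)}\to z$, with $|z|=s$. Then $|z+\Omega^\circ q_i^*|=\omega|q_i^*|$ for all $i$. With $\xi=\omega^2-(\Omega^\circ)^2$, this reads
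\[
s^2+2\Omega^\circ\re(\bar zq_i^*)=\xi|q_i^*|^2 .
\]
Take three noncollinear points of $q^*$, and let their circumcircle have center $z_c$ and radius $R_c$. At these points, $|q_i^*|^2=B_c+2\re(\bar z_cq_i^*)$, where $B_c=R_c^2-|z_c|^2$. Affine functions that agree at three noncollinear points coincide, so
\[
s^2=\xi B_c,\qquad\Omega^\circ z=\xi z_c .
\]
In particular $\xi\ne0$. Squared moduli give $(\omega^2-\xi)\xi B_c=\xi^2|z_c|^2$, that is, $\omega^2B_c=\xi R_c^2$. Therefore $s=\omega|B_c|/R_c$. The right side does not depend on $s$, which was arbitrary in $(0,V]$. This is a contradiction.

\emph{Step 3: the target.} Fix $n$ as in Step~2. Let $\dot x_o=V$ on $[0,2]$ and $\dot x_o(t)=s_n(t-2^k)$ on $[2^k,2^{k+1}]$, $k\ge1$. Suppose that heading-free references $x_i^r$ realize $q^*$.

The functions $y_i=(x_i^r-x_o)/q_i^*$ are bounded, together with two derivatives. They satisfy $y_i-y_1\to0$ and $|y_1|\to1$. A subsequence of the shifts $y_i(2^k+\cdot)$ thus converges in $C^1$ on compact intervals to a common limit $e^{\J\theta}$, with $\dot\theta$ bounded and Lipschitz.

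By Lemma~\ref{lem:brake}(a), the continuous function $e^{dt}|\dot x_i^r|$ has a nonnegative derivative wherever it is positive. It is therefore nondecreasing, and this property passes to the limit. So $\theta$ is an $n$-solution, a contradiction.
\end{IEEEproof}

\begin{remark}
The limit $V^*$ is a cost of Approach~2, since Theorem~\ref{th:gen} applies to the same hulls at every speed. It is also specific to linear damping: the references in Theorem~\ref{th:gen}(b) are heading-free at every speed.
\end{remark}

\section{Trajectory Regulation}

This section solves step (ii). Two regulators are given, one for each kind of reference, followed by a start-up maneuver. A tilde denotes the difference between a variable and its reference.

For $\delta=0$, the zero-sideslip point of \cite{pk} is
\[
\zeta=x+e^{\J\psi}(cw+\J v)/d .
\]
Differentiation gives $\dot\zeta=\sigma e^{\J\psi}$ with $\sigma=w+(c\tau_1-rv)/d$, so $\sigma$ can serve as an input in place of $\tau_1$. In the spirit of the cascade design of \cite{lpn}, take
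\begin{equation}\label{reg1}
\tau_2=\dot r^r-2\tilde r-\tilde\psi,\qquad\sigma=\sigma^r-\re(\tilde\zeta e^{-\J\psi}).
\end{equation}

\begin{lemma}\label{lem:reg1}
Let $\delta=0$, and let the reference be an admissible motion with continuous inputs that satisfies (\ref{turn}). There are $K,\kappa>0$, determined by the hull, $\Omega_0$ and the bounds of the reference, with the following property. If the state error has norm $E\le1$ at $t_0$, then under (\ref{reg1}) its norm is at most $KEe^{-\kappa(t-t_0)}$ for $t\ge t_0$, and the inputs are bounded.
\end{lemma}

\begin{IEEEproof}
The pair $(\tilde\psi,\tilde r)$ obeys a stable linear equation and satisfies the bound. Next,
\[
\dot{\tilde\zeta}=-e^{\J\psi}\re(\tilde\zeta e^{-\J\psi})+\sigma^r(e^{\J\psi}-e^{\J\psi^r}).
\]
In real coordinates the homogeneous part is $\dot y=-\mathbf n\mathbf n^{\sf T}y$, with $\mathbf n=(\cos\psi,\sin\psi)^{\sf T}$. Such a system is uniformly exponentially stable if $\int_t^{t+T}\mathbf n\mathbf n^{\sf T}\ge aI$ for some $T,a>0$ and all $t$, with constants depending only on $T$ and $a$ \cite{anderson}. By (\ref{turn}), $\psi$ increases by at least $\pi$ on every interval of a fixed length $T$. The condition therefore holds with $a=\pi/(2\sup|r|)$. The forcing is $O(|\tilde\psi|)$, so $\tilde\zeta$ and $\tilde\sigma$ satisfy the bound.

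Finally, $c\dot w=d(\sigma-w)+rv$ and the sway equation give
\begin{multline*}
\tfrac12\tfrac d{dt}(c^2\tilde w^2+\tilde v^2)=-cd\tilde w^2-d\tilde v^2\\
+c\tilde w(d\tilde\sigma+\tilde rv^r)-c\tilde v\tilde rw^r .
\end{multline*}
Thus $\tilde w$ and $\tilde v$ satisfy the bound, and so does $\tilde x$ by the definition of $\zeta$. The inputs are then bounded.
\end{IEEEproof}

The second regulator needs no heading reference and applies to the disturbed model. Put $\tau_1=F+rv$, where $F$ is a controller state. Then
\begin{equation}\label{acc}
e^{-\J\psi}\ddot x=F+\varpi_1+\J\big((1-c)wr-D(v)+\varpi_3\big).
\end{equation}
One more differentiation gives
\[
x^{(3)}=e^{\J\psi}\big(\dot F+\J(1-c)w\tau_2\big)+\Gamma+\Delta .
\]
Here $\Gamma$ is a known locally Lipschitz function of $(\psi,w,v,r,F)$. The term $\Delta$ collects the disturbances and satisfies
\[
|\Delta|\le B:=\bar\varpi\,(2+3|r|+|w|+d+2\delta|v|).
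\]
Let $S=\ddot{\tilde x}+2\dot{\tilde x}+\tilde x$. While $w>0$, choose $\dot F$ and $\tau_2$ so that
\begin{equation}\label{reg2}
\dot S=-S-\frac{B^2S}{B|S|+\varepsilon_1^2e^{-t}}+\Delta .
\end{equation}
This choice does not require $\Delta$ to be known. The robust term is of the type used in \cite{dqc}.

\begin{lemma}\label{lem:reg2}
Let $x^r\in\mathcal B$ satisfy (\ref{margin}), and let $\varepsilon_1>0$ be small enough. Suppose that $w>0$ and $|\tilde x|+|\dot{\tilde x}|+|\ddot{\tilde x}|\le\varepsilon_1$ at some $t_0\ge0$. Then, in the disturbed model under (\ref{reg2}),
\[
|\tilde x|+|\dot{\tilde x}|+|\ddot{\tilde x}|\le K\varepsilon_1e^{-(t-t_0)/2},\qquad t\ge t_0,
\]
with an absolute constant $K$. The velocities and inputs are bounded, and $w$ stays above a positive constant.
\end{lemma}

\begin{IEEEproof}
Consider the maximal interval on which the solution exists with $w>0$. There (\ref{reg2}) gives
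\[
\tfrac d{dt}|S|^2\le-2|S|^2+2\varepsilon_1^2e^{-t}.
\]
The stated estimate follows on this interval from the definition of $S$. For small $\varepsilon_1$, the actual curve $x$ then satisfies (\ref{margin}) with $a/2$ in place of $a$. By Lemma~\ref{lem:brake}(b), $w=U\cos\beta$ stays above a positive constant. Since $U$ is bounded, so are $w$ and $v$. Since $\ddot x$ is bounded, (\ref{acc}) bounds $F$ and $r$. The interval is therefore $[t_0,\infty)$. The robust term is at most $B$ in modulus, so the inputs are bounded.
\end{IEEEproof}

To exclude collisions, each vessel must acquire the velocity of its reference without moving far.

\begin{lemma}\label{lem:start}
Fix an initial state and values $(\psi^1,r^1,w^1,v^1)$. For small $T>0$ there are bounded inputs on $[0,T]$ such that, also in the disturbed model, $x(t)-x(0)=O(T)$ on $[0,T]$ and
\[
(\psi,r,w,v)(T)=(\psi^1,r^1,w^1,v^1)+O(T).
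\]
\end{lemma}

\begin{IEEEproof}
Choose smooth functions $\Psi,\Phi,Z$ on $[0,1]$ as follows, a prime now denoting their derivative. The function $\Psi$ is nonconstant, goes from $\psi(0)$ to $\psi^1$, and has $\Psi'(0)=\Psi'(1)=0$. The function $\Phi$ has $\Phi(0)=0$, $\Phi'(0)=r(0)$ and $\Phi'(1)=r^1$. The function $Z$ goes from $w(0)$ to $w^1$ and satisfies $c\int_0^1Z\Psi'=v(0)-v^1$, which is possible because $\Psi'\not\equiv0$.

Apply the inputs that, without disturbances, produce
\[
\psi(t)=\Psi(t/T)+T\Phi(t/T),\qquad w(t)=Z(t/T).
\]
Disturbances change $\psi$, $r$ and $w$ by $O(T)$. Hence $\int_0^T|wr|=O(1)$ and $c\int_0^Twr=v(0)-v^1+O(T)$. Since $vD(v)\ge0$, the sway equation first gives $v=O(1)$, and then $v(T)=v^1+O(T)$. The speed is $O(1)$, so the displacement is $O(T)$.
\end{IEEEproof}

The two levels can now be combined into the main result.

\begin{theorem}\label{th:main}
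Consider any fleet (\ref{model}), any target $x_o\in\mathcal B$, and any initial states with $x_i(0)\ne x_o(0)$.

(a) Let $q$ be a shape with $q_i(0)=x_i(0)-x_o(0)$, and let $\varepsilon>0$. A causal controller produces admissible motions with
\[
|x_i(t)-x_o(t)-e^{\J\theta(t)}q_i(t)|\le\varepsilon e^{-\kappa t},\qquad t\ge0,
\]
for all $i$, a common function $\theta$ and some $\kappa>0$. A shape with other initial values is still realized with exponentially vanishing error.

(b) Let the initial positions be distinct, and let $\rho>0$. A causal controller produces admissible motions that equally surround the target at radius $\rho$, with exponentially vanishing error. All distances among the vessels and the target stay above a positive constant.

(c) Suppose that all $\delta_i>0$. Alternatively, suppose that all $\delta_i=0$, all $d_i=d$, and $|\dot x_o|\le V<V^*$ with $V^*$ as in (\ref{vstar}). Then (b) also holds for the disturbed model, for any $\bar\varpi$. After an arbitrarily short initial interval, every $w_i$ stays above a positive constant. Given the labels, the design constants, a common clock and the target measurements, each vessel communicates only with its two neighbors in (\ref{shape}).
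\end{theorem}

\begin{IEEEproof}
(a) Generate the references by Theorem~\ref{th:gen}. Since $\theta(0)=0$, one has $x_i^r(0)=x_i(0)$.

For $i\in\mathcal L$, apply Lemma~\ref{lem:start} with the heading and velocities of the reference at time $0$. The reference state changes by $O(T)$ on $[0,T]$, so the state error at time $T$ is $O(T)$. Then switch to (\ref{reg1}).

For $i\notin\mathcal L$, the reference satisfies (\ref{margin}) by Theorem~\ref{th:gen}(b). Let $U^r$ and $\chi^r$ be its speed and course. Apply Lemma~\ref{lem:start} with
\begin{gather*}
\psi^1=\chi^r(0),\qquad w^1=U^r(0),\qquad v^1=0,\\
r^1=p\big(\dot\chi^r(0)-\varpi_3(0)/U^r(0)\big),
\end{gather*}
and set $F(T)=\dot U^r(0)-\varpi_1(0)$. The disturbance terms are zero here. In the disturbed model they are obtained from the measured $\ddot x(0)$. By (\ref{acc}), $\tilde x$, $\dot{\tilde x}$ and $\ddot{\tilde x}$ are $O(T)$ at time $T$, and $w(T)>0$. Then switch to (\ref{reg2}).

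On $[0,T]$ all position errors are $O(T)$. Choose first $\varepsilon_1$ and then $T$ small enough. Lemmas~\ref{lem:reg1} and~\ref{lem:reg2} give the estimate. All constants depend on $x_o$ and $q$ only through their initial data and known bounds, so the controller is causal.

For other initial values, multiply $q_i$ by a smooth nonvanishing complex function that starts at $(x_i(0)-x_o(0))/q_i(0)$ and equals $1$ for $t\ge1$. Apply the above to the resulting shape.

(b) Apply (a) to the shape (\ref{shape}), with $3\varepsilon$ smaller than both $\rho_-$ and the infimum in (\ref{sep}).

(c) In the first case $m\equiv0$, and Theorem~\ref{th:gen}(b) gives (\ref{margin}) for the given $\bar\varpi$ once $\Omega_0$ is large. In the second case use (\ref{kin}) and Theorem~\ref{th:limit}(a). There $x_i^r-x_o-e^{\J\Omega_0t}q_i=O(1/\Omega_0)$, so the references remain uniformly separated for large $\Omega_0$. In both cases, apply Lemmas~\ref{lem:start} and~\ref{lem:reg2} to every vessel as in (a). The only signals exchanged are the $\alpha_i$ in (\ref{shape}).
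\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:main} describes what underactuation permits, and it does not account for saturation. The constant $C$ of Theorem~\ref{th:gen} has not been optimized, and the start-up uses yaw accelerations of order $T^{-2}$. In (a) and (b), the drift angle of a linearly damped hull keeps rotating, so the hull goes astern part of the time.
\end{remark}

\section{Example}

No experiments were performed. The results are evaluated here for the three vessels identified in \cite{liu}, for which $d=0.091\,\mathrm s^{-1}$, $c=0.0175$, $\delta=0$ and $\rho=10$~m.

Formula (\ref{vstar}) gives $V^*\approx1.10$~m/s, although the top speed of these vessels is $10$~m/s. Within the model, this limit can be raised by widening the ring, but not by adding thrust. The radial gain used in \cite{liu} is $0.13\,\mathrm s^{-1}>d$. A purely radial approach to a fixed target then has $\dot U+dU<0$, so it is not heading-free. The standing assumption on the sway velocity in \cite{liu} is therefore a real restriction.

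For moderate targets, a constant rotation at ordinary speed suffices. Let $|\dot x_o|\le V$, $|\ddot x_o|\le A$, and $x_i^r=x_o+e^{\J\Omega t}q_i^*$. Direct differentiation gives
\[
U_i(\dot U_i+dU_i)\ge dU_i^2-AU_i-\rho\Omega^2V .
\]
Take $V=0.4$~m/s, $A=0.07$~m/s$^2$ and $\Omega=0.25$~rad/s. Then $U_i\in[2.1,2.9]$~m/s, within the range of $1$--$3$~m/s for which the model is stated. The right side is at least $0.4013-0.147-0.25>0$. This ring is thus heading-free around every such target. By Theorem~\ref{th:no}, some of these targets defeat every ring with fixed bearings.

\section{Conclusions}

For the model (\ref{model}) with inputs of unprescribed bound, a single vessel cannot hold a fixed offset from every smooth target. A fleet can nevertheless realize every shape of Definition~\ref{def:shape} around every target in $\mathcal B$, once a common rotation is allowed. Collision-free equal surrounding follows from all initial states with distinct positions. With heading-free references and a common linear damping rate, a noncollinear formation has the sharp speed limit $2\pi d/L$.

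Three questions are not settled here: the borderline case $V=V^*$, whether planning the headings lets linearly damped hulls exceed $V^*$ without going astern, and the best accuracy under prescribed actuator limits.

\end{document}
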